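\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\thesection{\arabic{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\set}{\mathcal}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mah}{\mathsf{M}}

\begin{document}

\title{The Exact Super-Exponential Decay of the Total Variation Distance and R\'enyi Divergence in Random Number Generation below the Min-Entropy Rate for Almost Every Markov Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest total variation distance from the equiprobable distribution that a deterministic function of $n$ source symbols can attain is determined to first order in the exponent. For Lebesgue-almost every finite-alphabet Markov source of a given order, and every rate $R$ below its min-entropy rate, this distance is $\exp(-(E(R)+o(1))\,n^{d+1})$. Here $d$ is the number of free transition probabilities, and $E(R)$ is an explicit integral of the entropy that does not depend on their values. An exact exponent is also found for general target distributions that are chosen independently of the source and whose masses are exponentially larger than every string probability. The results are extended to R\'enyi divergences of all positive orders. The main tool shows that, at almost every point in any dimension, the pigeonhole principle gives the correct exponent for the smallest value of an integer polynomial of degree $n$ with coefficients of size $e^{O(n)}$.
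\end{abstract}

\section{Introduction}

Let $P'$ and $P$ be probability measures on a finite set, let $|P'-P|=\sum_a|P'(a)-P(a)|$ be their total variation distance, and let $P_{\min}>0$ be the smallest mass of $P$. Logarithms are natural. Pinsker's inequality and the reverse inequality of Sason and Verd\'u \cite{SV} give
\begin{align}\label{eq:SV}
\tfrac12|P'-P|^2\le D(P'\|P)\le\log\Bigl(1+\frac{|P'-P|^2}{2P_{\min}}\Bigr).
\end{align}

Two quantities enter the applications of \eqref{eq:SV} in \cite{SV}. One is the distance from the equiprobable distribution $U_M$ on $M$ points. The other is the balance coefficient of Ordentlich and Weinberger \cite{OW}, the smallest probability of an event that is at least $\frac12$. For a block $Y^n$ of symbols from a known source on a finite alphabet $\set A$, both lead to the quantity
\begin{align}\label{eq:eps}
\varepsilon_n(P)=\min_{f\colon\set A^n\to\{1,\dots,M\}}\bigl|P_{f(Y^n)}-P\bigr|,
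\end{align}
where $P$ is a target distribution on $\{1,\dots,M\}$. Indeed, $\varepsilon_n(U_M)$ is the error of the best fixed-length random number generator, and the balance coefficient of $Y^n$ is $\frac12(1+\varepsilon_n(U_2))$.

Vembu and Verd\'u \cite{VV} found the largest rate $\frac1n\log M$ at which $\varepsilon_n(U_M)$ can vanish. For memoryless sources, Hayashi \cite[Theorem~4]{Hayashi} found its exponential rate of decay above a critical rate, and Yu and Tan \cite{YT} found the conversion rates under R\'enyi divergences. For the exponents of extractors that do not depend on the source, see \cite{RC}.

At low rates the problem is arithmetic. The closest earlier work is by N\"aslund and Russell \cite{NR}, who extract one bit from a biased coin. They show that the optimal bias is zero or of exponential order if the coin is algebraic, and that it decays faster than every exponential for almost every coin. The present paper determines that decay, for all finite alphabets, all Markov orders and all rates below the min-entropy rate.

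Throughout, $Y_1,Y_2,\dots$ is a Markov source of order $k\ge0$ on $\set A=\{0,\dots,m-1\}$, $m\ge2$. It has a fixed initial state $s_0\in\set A^k$ and strictly positive transition probabilities $Q(a|s)$. The case $k=0$ is memoryless. We identify $Q$ with the point
\begin{align}
x=\bigl(Q(a|s)\bigr)_{s\in\set A^k,\,a\ne0}\in[0,1]^d,\qquad d=m^k(m-1),
\end{align}
and ``almost every'' refers to Lebesgue measure. The min-entropy rate is
\begin{align}
H_\infty(Q)=\lim_{n\to\infty}-\tfrac1n\log\max_{y^n}P_{Y^n}(y^n)\in(0,\log m].
\end{align}

Let $\set V$ be the $d$-dimensional polytope of distributions on $\set A^{k+1}$ under which the first $k$ and the last $k$ symbols have the same law. For $V\in\set V$, write
\begin{align}
H(V)=\sum_{s,a}V(s,a)\log\frac1{V(a|s)},\qquad
D(V\|Q)=\sum_{s,a}V(s,a)\log\frac{V(a|s)}{Q(a|s)}.
\end{align}
Let $\mathrm dV$ be Lebesgue measure on $\set V$, normalized so that the lattice $\Lambda$ of integer vectors parallel to $\set V$ has covolume one. The results involve the function
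\begin{align}\label{eq:E}
E(\rho,R)=m^k\int_{\set V}\Bigl[H(V)-\max\{\rho,\,R-D(V\|Q)\}\Bigr]^+\mathrm dV.
\end{align}
It is Lipschitz and non-increasing in each argument. Its diagonal
\begin{align}\label{eq:Ediag}
E(R)\triangleq E(R,R)=m^k\int_{\set V}[H(V)-R]^+\,\mathrm dV
\end{align}
does not depend on $Q$, and is positive for $R<\log m$.

Section~\ref{sec:main} determines the exponent of \eqref{eq:eps}, using a theorem on integer polynomials that is proved in Section~\ref{sec:poly}. Section~\ref{sec:app} gives applications, and Section~\ref{sec:renyi} treats R\'enyi divergences.

\section{The Exact Exponent of the Total Variation Distance}\label{sec:main}

\subsection{Main Results}

For a distribution with $M\ge2$ masses $0<P(1)\le\dots\le P(M)$, put
\begin{align}\label{eq:Psi}
\Psi_n(P)=n^{d+1}\min_{1\le j\le M}E\Bigl(\frac1n\log j,\ \frac1n\log\frac1{P(j)}\Bigr).
\end{align}

\begin{theorem}\label{thm:main}
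There is $\kappa=\kappa(d)\in(0,1)$ with the following property. Fix sets $\Omega_n\subset\R$ with $|\Omega_n|\le e^{O(n)}$. For almost every $Q$, every $R_0<H_\infty(Q)$ and all large $n$, the following bounds hold uniformly over the distributions $P$ on two or more points with $P_{\min}\ge e^{-nR_0}$.
\begin{itemize}
\item[(a)] For every such $P$,
\begin{align}
-\log\varepsilon_n(P)\ge\Psi_n(P)-O(n^{d+1-\kappa}).
\end{align}
\item[(b)] If all masses of $P$ belong to $\Omega_n$, then also
\begin{align}
-\log\varepsilon_n(P)\le\Psi_n(P)+O(n^{d+1-\kappa}).
\end{align}
\end{itemize}
\end{theorem}

Part (b) covers all the equiprobable targets at once, by taking $\Omega_n=\{1/M:M\le m^n\}$. It also covers any sequence of targets specified independently of $Q$. Some restriction of this kind is needed, since $\varepsilon_n(P)=0$ if $P$ is defined as the law of some $f(Y^n)$.

Both parts rest on the next theorem. Let $X=(X_1,\dots,X_d)$, and let $\|F\|_1$ be the sum of the absolute values of the coefficients of a polynomial $F$. Call $\set K\subset\Z[X]$ \emph{lattice-convex} if it is the intersection of an additive subgroup of $\Z[X]$ with a nonempty convex subset of $\R[X]$ that is symmetric about $0$.

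\begin{theorem}\label{thm:poly}
For every $d\ge1$ there is $\theta\in(0,1)$ with the following property. Let $A\ge1$. For each large $n$, fix at most $e^{An}$ real numbers $\omega$ and at most $n^A$ lattice-convex sets $\set K$, whose elements satisfy $\deg F\le n$ and $\|F\|_1\le e^{An}$. Then, for almost every $x\in[0,1]^d$ and all $n\ge n_0(x)$,
\begin{align}\label{eq:poly}
|F(x)-\omega|\ge\frac1{|\set K|}\exp\bigl(-n^{d+1-\theta}\bigr)
\end{align}
for each of these $\omega$ and $\set K$ and every non-constant $F\in\set K$.
\end{theorem}

\begin{remark}
Let $H=e^{an}$ with $a>0$ fixed, and let $N=\binom{n+d}{d}$. Theorem~\ref{thm:poly} and the pigeonhole principle show that, for almost every $x$, the smallest value of $|F(x)|$ over nonzero integer polynomials of degree at most $n$ with coefficients in $[-H,H]$ is $H^{-(1+o(1))N}$. For fixed $n$ and $H\to\infty$, the optimality of the pigeonhole exponent is Mahler's problem. It was solved by Sprind\v zuk \cite{Spr} for $d=1$ and by Kleinbock and Margulis \cite{KM} for all $d$. For growing degree, lower bounds of the form $\exp(-O(n^{d+1}))$ are due to Amoroso \cite{Amoroso} at complex points and to Mikhailov \cite{Mikhailov} at real points; see \cite{AB} for explicit constants when $d=1$. Both parts of Theorem~\ref{thm:main} use the sharp constant, for boxes with very unequal sides.
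\end{remark}

\subsection{Probabilities of Events as Polynomials}

A string of length $n$ is a walk from $s_0$ in the de Bruijn graph, whose vertices are $\set A^k$ and whose edges are $\set A^{k+1}$. Its type $\tau$ counts the traversals of each edge, and determines its final state. Let $\set T_n$ be the set of types, so that $|\set T_n|=O(n^d)$, and let $N_\tau$ be the number of strings of type $\tau$.

Put $q_{s,a}=X_{s,a}$ for $a\ne0$, $q_{s,0}=1-\sum_{a\ne0}X_{s,a}$, and $q^\tau=\prod_{s,a}q_{s,a}^{\tau(s,a)}\in\Z[X]$. A string of type $\tau$ has probability $q^\tau(x)$.

\begin{lemma}\label{lem:indep}
The polynomials $q^\tau$, $\tau\in\set T_n$, are linearly independent over $\R$.
\end{lemma}

\begin{proof}
Give the edges positive weights $w$. Let $\mathsf W$ be the weighted adjacency matrix, of order $S=m^k$, with Perron root $\lambda$ and right eigenvector $h>0$. The numbers $w_{s,a}h_{s'}/(\lambda h_s)$, where $s'$ is the state following $s$ and $a$, are transition probabilities. At this source, $q^\tau=w^\tau h_t/(\lambda^nh_{s_0})$, where $t$ is the final state of $\tau$.

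Hence a relation $\sum_\tau b_\tau q^\tau=0$ gives $\sum_tF_t(w)h_t=0$, where $F_t$ is the sum of $b_\tau w^\tau$ over the types ending at $t$. The columns of $\operatorname{adj}(\lambda I-\mathsf W)$ are multiples of $h$. Thus, for every positive $w$, each entry of the row vector $(F_t)_t\operatorname{adj}(zI-\mathsf W)$ shares the zero $z=\lambda$ with $\chi=\det(zI-\mathsf W)$.

The monic polynomial $\chi$ is irreducible in $\R(w)[z]$. To see this, put weights $u,1,\dots,1$ on a Hamiltonian cycle of the de Bruijn graph and zero elsewhere; then $\chi$ becomes the irreducible polynomial $z^S-u$. The entries above have degree less than $S$ in $z$, so they vanish identically. Their coefficients of $z^{S-1}$ are the $F_t$, and therefore every $b_\tau$ is zero.
\end{proof}

For $L\ge1$ and $p>0$, define
\begin{align}
B_\tau(L,p)&=\min\Bigl\{\frac{N_\tau}{L},\ \frac{p}{q^\tau(x)}\Bigr\},\\
\set K_n(L,p)&=\Bigl\{\sum_{\tau\in\set T_n}b_\tau q^\tau:\ b_\tau\in\Z,\ |b_\tau|\le B_\tau(L,p)\Bigr\},\\
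\Phi_n(L,p)&=n^{d+1}E\Bigl(\frac1n\log L,\ \frac1n\log\frac1p\Bigr).
\end{align}
Note that $B_\tau(1,1)=N_\tau$, and that nothing changes if a value $p>1$ is replaced by $1$. Let $\set C_n$ consist of the elements of $\set K_n(1,1)$ that use only types ending at $s_0$, with $\set C_0=\{0,\pm1\}$. Then
\begin{align}\label{eq:incl}
\set C_j\cdot\set C_n\subset\set C_{j+n},\qquad
\set C_j\cdot\set K_n(L,p)\subset\set K_{j+n}(L,p),\qquad
\set K_n(L,p)\subset\set K_{n+1}(L,mp).
\end{align}
For the first two inclusions, let $\tau'$ run over the types of length $j$ ending at $s_0$. Concatenation gives $\sum_{\tau'+\tau''=\tau}N_{\tau'}N_{\tau''}\le N_\tau$, and we also have $\sum_{\tau'}N_{\tau'}q^{\tau'}(x)\le1$. For the third, multiply each $q^\tau$ by $\sum_aq_{t,a}=1$, where $t$ is the final state of $\tau$. A type of length $n+1$ arises from at most $m$ types of length $n$, and its number of strings is the sum of theirs.

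\begin{lemma}\label{lem:count}
Uniformly in $L\ge1$ and $p>0$,
\begin{align}\label{eq:count}
\sum_{\tau\in\set T_n}\log\bigl(1+B_\tau(L,p)\bigr)=\Phi_n(L,p)+O(n^d\log n).
\end{align}
The types with any given final state contribute $m^{-k}\Phi_n(L,p)+O(n^d\log n)$.
\end{lemma}

\begin{proof}
Fix a final state $t$. The integer flows of total length $n$ that carry one unit from $s_0$ to $t$ (circulations, if $t=s_0$) form a coset of $\Lambda$, at bounded distance from the affine hull of $n\set V$. Every strictly positive vector in this coset is a type, by Euler's theorem. For such a type, Whittle's formula \cite{Whittle} gives $\log N_\tau=nH(\tau/n)+O(\log n)$. Moreover, $-\log q^\tau(x)=nH(\tau/n)+nD(\tau/n\|Q)$.

There are $O(n^{d-1})$ types with a zero entry, and each contributes $O(n)$. The other terms form a Riemann sum of mesh $O(1/n)$ for the integral in \eqref{eq:E}. The integrand has modulus of continuity $O(\delta\log\frac1\delta)$, uniformly in $\rho$ and $R$, which gives the stated error.
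\end{proof}

\begin{lemma}\label{lem:small}
For almost every $Q$ and all large $n$, the following hold uniformly in $L$ and $p$.
\begin{itemize}
\item[(i)] If $F\in\set K_n(L,p)$ is non-constant and $\omega\in\Omega_n\cup\{0\}$, then $-\log|F(x)-\omega|\le\Phi_n(L,p)+O(n^{d+1-\theta})$.
\item[(ii)] If $\set K_n(L,p)\ne\{0\}$, the maximum of $-\log|F(x)|$ over its nonzero elements is $\Phi_n(L,p)+O(n^{d+1-\theta})$.
\item[(iii)] The same maximum for $\set C_n$, denoted by $c_n$, satisfies $c_n\sim m^{-k}E(0)\,n^{d+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
The sets $\set K_n(L,p)$ depend on $x$, so we first replace them by a fixed family. Take the boxes with sides $\min\{e^{-i}N_\tau,\ e^{-i'}/q^\tau(x')\}$. Here $i,i'$ are integers with $0\le i\le n^2$ and $|i'|\le n^2$, and $x'$ is a strictly positive source with coordinates in $\frac1n\Z$. Add $\set C_n$ to the family. There are polynomially many sets, and they are lattice-convex by Lemma~\ref{lem:indep}. Their elements satisfy $\deg F\le n$ and $\|F\|_1\le m^{2n}$. Thus Theorem~\ref{thm:poly} applies.

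For fixed $Q$ and large $n$, some $x'$ satisfies $q^\tau(x')/q^\tau(x)=e^{O(1)}$ for all $\tau\in\set T_n$. If $p\le1$ and $\set K_n(L,p)\ne\{0\}$, then $\log L$ and $\log\frac1p$ are $O(n)$. So $\set K_n(L,p)$ lies in a box of the family whose sides are larger by at most a constant factor. Now \eqref{eq:poly} and Lemma~\ref{lem:count} give (i). They also give the upper bounds in (ii) and (iii), since a nonzero constant $F$ has $|F|\ge1$.

For the lower bound in (ii), consider the $Z=\prod_\tau(1+\lfloor B_\tau\rfloor)\ge2$ elements with all $b_\tau\ge0$. Their values at $x$ lie in $[0,1]$, so two of these values differ by at most $1/(Z-1)$. The difference of the two polynomials is a nonzero element of $\set K_n(L,p)$, and Lemma~\ref{lem:count} evaluates $\log Z$. The same argument applies to $\set C_n$.
\end{proof}

The next lemma turns these small values into approximations of arbitrary small numbers.

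\begin{lemma}\label{lem:ladder}
Let $Q$ satisfy Lemma~\ref{lem:small}, let $0<R_1<R_2<H_\infty(Q)$, and put $\kappa=\theta/(d+2)$. For all large $n$, all $L,\frac1p\in[1,e^{nR_1}]$ and all real $z$ with $|z|\le e^{-nR_2}$, some $F\in\set K_n(L,p)$ satisfies
\begin{align}
|F(x)-z|\le\exp\bigl(-\Phi_n(L,p)+O(n^{d+1-\kappa})\bigr).
\end{align}
\end{lemma}

\begin{proof}
Call $-\log|F(x)|$ the \emph{depth} of $F$. Depths add under multiplication.

\emph{Step 1: fine adjustment.} There is a constant $b$ such that every $t\ge0$ is within $b$ of the depth of an element of some $\set C_j$ with $j\le b\,t^{1/(d+1)}$. Indeed, if $t$ exceeds a suitable constant, Lemma~\ref{lem:small}(iii) gives $i=O(t^{1/(d+1)})$ with $t/2\le c_i\le t$. Replace $t$ by $t-c_i$, and repeat until the remainder is below that constant. The lengths used are bounded by a geometric series, and \eqref{eq:incl} allows us to multiply the corresponding polynomials.

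\emph{Step 2: coarse adjustment.} Put
\begin{align*}
n'=n-\lceil n^{1-\kappa}\rceil,\qquad g=n^{d+2}m^{n-n'},\qquad
\set K'=\set K_{n'}(gL,p/g),\qquad\Phi'=\Phi_{n'}(gL,p/g).
\end{align*}
Since $E$ is Lipschitz, $\Phi'=\Phi_n(L,p)+O(n^{d+1-\kappa})$. This is of order $n^{d+1}$, because $E(R_1)>0$.

Some $\tau\in\set T_{n'}$ has $N_\tau q^\tau(x)\ge1/|\set T_{n'}|$. For this type, $B_\tau(gL,p/g)\,q^\tau(x)\ge e^{-nR_1-o(n)}$, while $q^\tau(x)\le e^{-nH_\infty(Q)+o(n)}$. Hence $\lfloor B_\tau(gL,p/g)\rfloor q^\tau\in\set K'$ has depth in $[0,nR_2]$.

Next, consider the subsets $\set K_{n'}(e^igL,e^{-i}p/g)$ of $\set K'$ for $i=0,1,\dots$. Their values of $\Phi_{n'}$ start at $\Phi'$ and decrease in steps of size $O(n^d)$. By \eqref{eq:count}, the value is $O(n^d\log n)$ at the last subset different from $\{0\}$. Apply Lemma~\ref{lem:small}(ii) to each of these subsets. Together with the previous paragraph, this shows that for every $t\in[nR_2,\Phi']$, the set $\set K'$ has an element with depth in $[t-O(n^{d+1-\theta}),\,t]$.

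\emph{Step 3: expansion of $z$.} Multiply this element by one from Step~1 to make up the difference. The additional length is $O(n^{1-\theta/(d+1)})\le n-n'$. By \eqref{eq:incl}, we obtain
\begin{align*}
F_t\in\set K_n\bigl(n^{d+2}L,\ p/n^{d+2}\bigr)\quad\text{with depth in }[t-b,t+b].
\end{align*}
Let $t$ run through $nR_2,nR_2+1,\dots$ up to $\Phi'$. Starting from $z$, subtract at each step the nearest integer multiple of $F_t(x)$. The remainder after step $t$ is at most $e^{b-t}$ in absolute value, so all multipliers are bounded by $e^{2b+1}+1$. There are $O(n^{d+1})$ steps. Hence the sum of the subtracted polynomials lies in $\set K_n(L,p)$ for large $n$, and the final remainder is at most $e^{b+1-\Phi'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $Q$ satisfy Lemma~\ref{lem:small}. We call $f^{-1}(j)$ the $j$th bin. Note that $M\le e^{nR_0}$.

\begin{proof}[Proof of (a)]
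Fix $R_0<R_1<R_2<H_\infty(Q)$, and let $\mu$ be the largest probability of a string. For large $n$, we have $\mu\le e^{-nR_2}<P_{\min}/2$. For $1\le j<M$, put
\begin{align}
L_j=2j(1+\log M),\qquad p_j=\frac{P(j)}{4|\set T_n|},\qquad b_{j,\tau}=\lfloor B_\tau(L_j,p_j)\rfloor,
\end{align}
and put $b_{0,\tau}=b_{M,\tau}=0$.

First place a reserve of $b_{j-1,\tau}+b_{j,\tau}$ strings of each type $\tau$ in bin $j$. There are enough strings, since $\sum_j2/L_j\le1$. The reserve in bin $j$ has probability at most $P(j)/2$, because the masses are non-decreasing.

Next, for $j=1,\dots,M-1$ in turn, add unused strings to bin $j$ until the total probability of the first $j$ bins reaches $P(1)+\dots+P(j)$. The supply suffices, since the later bins hold only their reserves. Put all remaining strings in bin $M$. The total probability of the first $j$ bins now exceeds its target by some $z_j\in[0,\mu]$. This follows by induction, since the excess is at most $\mu-P(j)/2<0$ before bin $j$ is filled.

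By Lemma~\ref{lem:ladder}, there are $F_j\in\set K_n(L_j,p_j)$ such that
\begin{align}\label{eq:Fj}
|F_j(x)-z_j|\le\exp\bigl(-\Phi_n(j,P(j))+O(n^{d+1-\kappa})\bigr),\qquad1\le j<M.
\end{align}
Here we used $\Phi_n(L_j,p_j)=\Phi_n(j,P(j))+O(n^d\log n)$. Put $F_0=F_M=0$. Change the number of strings of type $\tau$ in bin $j$ by the coefficient of $q^\tau$ in $F_{j-1}-F_j$. The reserves keep all these numbers non-negative, and their sum over $j$ is unchanged. They therefore define a function $f$, for which
\begin{align}
|P_{f(Y^n)}-P|\le2\sum_{j<M}|F_j(x)-z_j|.
\end{align}
Part (a) follows from \eqref{eq:Fj} and $\log M=O(n)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $f$ attain the minimum in \eqref{eq:eps}, and let $j$ attain the minimum in \eqref{eq:Psi}. We may assume $\varepsilon_n(P)<P_{\min}$, since otherwise $-\log\varepsilon_n(P)\le nR_0$. Then each of the first $j$ bins has a probability that lies in $(0,1)$ and is at most $2P(j)$.

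Let $a_{i,\tau}$ be the number of strings of type $\tau$ in bin $i$. Since $\sum_{i\le j}\sum_\tau a_{i,\tau}/N_\tau\le|\set T_n|$, some $i\le j$ has $a_{i,\tau}\le|\set T_n|N_\tau/j$ for all $\tau$. Thus
\begin{align}
F=\sum_\tau a_{i,\tau}q^\tau\in\set K_n\bigl(\max\{1,j/|\set T_n|\},\ 2P(j)\bigr).
\end{align}
This integer polynomial is non-constant, because $0<F(x)<1$. Since $\varepsilon_n(P)\ge|F(x)-P(i)|$ and $P(i)\in\Omega_n$, Lemma~\ref{lem:small}(i) gives (b).
\end{proof}

\section{Small Values of Integer Polynomials of Large Degree}\label{sec:poly}

This section proves Theorem~\ref{thm:poly}. The method is the quantitative non-divergence argument of Kleinbock and Margulis \cite{KM}. Two changes are needed when the degree grows. The constant must be polynomial in the rank of the lattice. Also, the degree that enters the estimate must be much smaller than $n$, which we arrange by working on very small cubes.

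Cubes are half-open and parallel to the axes. The Brudnyi--Ganzburg inequality \cite{BG} states that a nonzero real polynomial $\psi$ of degree at most $D$ satisfies, on every cube $C$,
\begin{align}\label{eq:remez}
\operatorname{vol}\bigl\{y\in C:|\psi(y)|\le\eta\sup\nolimits_C|\psi|\bigr\}\le4d\,\eta^{1/D}\operatorname{vol}C.
\end{align}
The Mahler measure $\Mah(F)$ is the geometric mean of $|F|$ on the unit torus. It is multiplicative, it is at least $1$ for nonzero integer polynomials, and it satisfies \cite{Mahler}
\begin{align}\label{eq:mahler}
\Mah(F)\le\|F\|_1\le2^{d\deg F}\Mah(F).
\end{align}
Lagrange interpolation in each variable shows that, for every unit cube $C\subset[-1,1]^d$,
\begin{align}\label{eq:lagrange}
\|F\|_1\le e^{c\deg F}\sup\nolimits_C|F|.
\end{align}
Here and below, $c$ and $c'$ denote constants that depend only on $d$.

\subsection{Integer Polynomials on Small Cubes}

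Define the size of a nonzero $F\in\Z[X]$ by $t(F)=\deg F+\log\Mah(F)$.

\begin{lemma}\label{lem:flat}
Let $\gamma=3^{-d}/(d+4)$. For almost every $x\in[0,1]^d$ and all sufficiently small $r$, every cube $C\ni x$ of side $r$ and every nonzero $F\in\Z[X]$ satisfy
\begin{align}
\sup\nolimits_C|F|\ge\exp\Bigl(-2\,t(F)\bigl(\log\tfrac1r\bigr)^{1-\gamma}\Bigr).
\end{align}
\end{lemma}

\begin{proof}
For an integer $s\ge1$, there are $\exp(O(s^{d+1}))$ integer polynomials of size at most $s$. By \eqref{eq:remez} and \eqref{eq:lagrange}, each has absolute value below $\exp(-s^{d+3})$ on a subset of $[0,1]^d$ of volume $O(\exp(-s^{d+2}))$. By the Borel--Cantelli lemma, almost every $x$ has a constant $c_x$ such that
\begin{align}\label{eq:crude}
|F(x)|\ge\exp\bigl(-c_x\,t(F)^{d+3}\bigr)\quad\text{for all non-constant }F\in\Z[X].
\end{align}

Fix such an $x$. Put $\ell=\log\frac1r$, $v(F)=-\log\Mah(F(x+rX))$ and $\gamma_j=3^{-j}/(d+4)$. We show by induction on $j$ that, for large $\ell$,
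\begin{align}\label{eq:ind}
v(F)\le\ell^{1-\gamma_j}\,t(F)\quad\text{for all nonzero }F\in\Z[X_1,\dots,X_j].
\end{align}
The case $j=d$, with \eqref{eq:mahler} and \eqref{eq:lagrange}, proves the lemma. For $j=0$, we have $v(F)\le0$.

Let $j\ge1$. Both $v$ and $t$ are additive over products, so we may assume that $F$ is irreducible and has degree $\nu\ge1$ in $X_j$. Write $t=t(F)\ge\nu$, $\delta=\ell^{-\gamma_j}$ and $u=\delta t$. Suppose that \eqref{eq:ind} fails. Then \eqref{eq:mahler} gives
\begin{align}\label{eq:local}
\|F(x+rX)\|_1\le2^{dt}r^u.
\end{align}
In particular, $|F(x)|\le e^{-\delta\ell/2}$ for large $\ell$. By \eqref{eq:crude}, $t^{d+3}\ge\ell^{1-\gamma_j}/(2c_x)$. Since $\gamma_j<1/(d+4)$, this forces $u\ge4$ once $\ell$ exceeds a bound that depends only on $x$.

Expand $F=\sum_{i=0}^\nu f_i\cdot(X_j-x_j)^i$, where the $f_i$ are polynomials in $X_1,\dots,X_{j-1}$. On the complex polydisc of radius $r$ about $(x_1,\dots,x_{j-1})$, the bound $\|F(x+X)\|_1\le e^{ct}$ and \eqref{eq:local} give
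\begin{align}
|f_i|\le e^{ct}\min\{1,r^{u-i}\}.
\end{align}

Let $G\in\Z[X_1,\dots,X_{j-1}]$ be the resultant of $F$ and $\partial F/\partial X_j$ with respect to $X_j$. It is nonzero because $F$ is irreducible. It is a Sylvester determinant of order $2\nu-1$, so $t(G)\le c'\nu t$.

The resultant is invariant under translation, so we may index the columns of the determinant by the powers $(X_j-x_j)^i$, $0\le i\le2\nu-2$. Every nonzero entry of column $i$ is $f_{i'}$ or $i'f_{i'}$ for some $i'\le i+1$. If $i\le u/4$, such an entry is at most $\nu e^{ct}r^{u/2}$ in absolute value. There are at least $\min\{2\nu-1,u/4\}\ge\delta\nu/4$ such columns. Therefore $|G|\le e^{c'\nu t}r^{\delta\nu u/8}$ on the polydisc, and
\begin{align}
v(G)\ge\bigl(\delta^2\ell/8-c'\bigr)\nu t.
\end{align}
The induction hypothesis gives $v(G)\le c'\delta^3\ell\,\nu t$, since $\gamma_{j-1}=3\gamma_j$. As $\delta\to0$ and $\delta^2\ell\to\infty$, these two bounds are incompatible for large $\ell$.
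\end{proof}

\subsection{A Non-Divergence Estimate Linear in the Rank}

Let $\Gamma$ be a lattice of rank at most $N$. A subspace is \emph{rational} if it is spanned by vectors of $\Gamma$. The next lemma is the flag argument of \cite{KM}, carried out on dyadic cubes.

\begin{lemma}\label{lem:km}
Let $\|\cdot\|_y$, for $y$ in a cube $C_0\subset\R^d$, be Euclidean norms on the span of $\Gamma$. For a nonzero rational subspace $W$, let $\psi_W(y)$ be the squared covolume of $\Gamma\cap W$ in the norm $\|\cdot\|_y$. Suppose that each $\psi_W$ is a polynomial of degree at most $D$, with $\sup_{C_0}\psi_W\ge1$. Then, for $0<\eta\le1$,
\begin{align}\label{eq:km}
\operatorname{vol}\bigl\{y\in C_0:\|G\|_y^2<\eta\text{ for some }G\in\Gamma\setminus\{0\}\bigr\}\le4d\,2^dN\eta^{1/D}\operatorname{vol}C_0.
\end{align}
\end{lemma}

\begin{proof}
To each dyadic subcube $C$ of $C_0$, attach a maximal chain $\set F(C)$ in the set of nonzero rational subspaces $W$ with $\sup_C\psi_W<1$, ordered by inclusion. Start from $\set F(C_0)=\emptyset$, and obtain $\set F(C)$ by extending the chain of the parent cube $C'$.

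Call $(C,W)$ \emph{new} if $W\in\set F(C)\setminus\set F(C')$. Then $W$ is comparable with every member of $\set F(C')$, so maximality gives $\sup_{C'}\psi_W\ge1$. By \eqref{eq:remez} on $C'$, the set $\{y\in C:\psi_W(y)<\eta\}$ has volume at most $4d\,2^d\eta^{1/D}\operatorname{vol}C$. A chain has at most $N$ members, so each point lies in the cube of at most $N$ new pairs. Hence the union of these sets has volume at most the right side of \eqref{eq:km}.

Let $y$ be outside this union, and let $\set F$ be the union of the chains $\set F(C)$ with $C\ni y$. Each $W\in\set F$ has $\eta\le\psi_W(y)<1$. A nonzero rational $W\notin\set F$ that is comparable with all members of $\set F$ has $\sup_C\psi_W\ge1$ for every $C\ni y$, so $\psi_W(y)\ge1$.

Given a nonzero $G\in\Gamma$, let $W$ be the largest member of $\set F$ that does not contain $G$. If there is none, take $W=\{0\}$ and $\psi_W=1$. The subspace $W'=W+\R G$ is comparable with all members of $\set F$. Therefore
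\begin{align*}
\eta\le\psi_{W'}(y)\le\psi_W(y)\,\|G\|_y^2\le\|G\|_y^2. &\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
Put $\sigma=\gamma/4$ and
\begin{align}
N=(n+1)^d,\qquad D=\lceil n^{1-\sigma}\rceil,\qquad B=n^{d+1-\sigma},\qquad\frac1r=\bigl\lceil\exp(n^{d+2\sigma})\bigr\rceil.
\end{align}

\emph{Step 1: reduction of the degree.} Partition $[0,1)^d$ into cubes of side $r$. Call such a cube $C_0$ \emph{regular} if $\sup_{C_0}|G|\ge e^{-B}$ for every nonzero $G\in\Z[X]$ with $\deg G\le n$ and $\|G\|_1\le e^{2An}$. These polynomials have size $O(n)$, and $1+(d+2\sigma)(1-\gamma)\le d+1-2\sigma$. By Lemma~\ref{lem:flat}, almost every $x$ lies in a regular cube for all large $n$.

Fix a regular cube $C_0$. Let $\widetilde G$ be the Taylor polynomial of $G$ of degree $D$ at a fixed corner of $C_0$. If $\deg G\le n$ and $\|G\|_1\le e^{2An}$, then
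\begin{align}\label{eq:taylor}
\sup\nolimits_{C_0}|G-\widetilde G|\le2^ne^{2An}r^D\le\exp\bigl(-\tfrac12n^{d+1+\sigma}\bigr).
\end{align}
This is negligible compared with every threshold below, since $\log|\set K|=O(n^{d+1})$.

\emph{Step 2: separation of the values.} Fix one of the sets $\set K\ne\{0\}$, and let $\Gamma$ be the group it generates. Its rank is at most $N$, and $\Gamma\cap\operatorname{conv}\set K=\set K$. We use the classical theorems of John, Blichfeldt and Minkowski \cite{GL}.

By John's theorem, there is a Euclidean norm $\|\cdot\|$ on the span of $\Gamma$ whose unit ball lies in $\operatorname{conv}\set K$, and for which $\|F\|\le\sqrt N$ on $\set K$. In particular, $\|G\|_1\le e^{An}\|G\|$.

Let $W$ be a rational subspace of dimension $j\ge1$, and let $\Delta_W$ be the covolume of $\Gamma\cap W$ in this norm. The ball of radius $\frac12$ in $W$ has volume at least $j^{-j/2}$. By Blichfeldt's theorem, some translate of it contains at least $j^{-j/2}/\Delta_W$ lattice points. Their differences lie in $\set K$, so
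\begin{align}\label{eq:covol}
\Delta_W\ge N^{-N}|\set K|^{-1}.
\end{align}

Define
\begin{align}
&\eta=n^{-2D(d+A+2)},\qquad\lambda=3\sqrt{N/\eta},\qquad T=\log|\set K|+2B+(N+1)\log(\lambda N),\\
&\|G\|_y^2=\lambda^{-2}\bigl(\|G\|^2+e^{2T}\widetilde G(y)^2\bigr),\qquad y\in C_0.
\end{align}
Note that $\log\lambda=O(n^{1-\sigma}\log n)$. If $G_1,\dots,G_j$ is an orthonormal basis of $W$ for $\|\cdot\|$, then
\begin{align}
\psi_W(y)=\lambda^{-2j}\Delta_W^2\Bigl(1+e^{2T}\sum_{i=1}^j\widetilde G_i(y)^2\Bigr),
\end{align}
which is a polynomial of degree at most $2D$.

We check that $\sup_{C_0}\psi_W\ge1$. This is clear if $\Delta_W\ge\lambda^j$. Otherwise, Minkowski's theorem gives a nonzero $G\in\Gamma\cap W$ with $\|G\|\le\lambda\sqrt N$, and hence $\|G\|_1\le e^{2An}$. By regularity and \eqref{eq:taylor}, some $y\in C_0$ has $|\widetilde G(y)|\ge\frac12e^{-B}$. At this point, the Cauchy--Schwarz inequality and \eqref{eq:covol} give
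\begin{align}
\sqrt{\psi_W(y)}\ge\frac{e^T}{(\lambda N)^N|\set K|}\cdot\frac{e^{-B}}{2\lambda\sqrt N}\ge1.
\end{align}

Lemma~\ref{lem:km} now gives a set $\set Y\subset C_0$, whose complement has relative volume $O(n^{-A-2})$, on which $\|G\|_y^2\ge\eta$ for all nonzero $G\in\Gamma$. The difference of two elements of $\set K$ has $\|G\|^2\le4N$, while $\lambda^2\eta=9N$. Therefore
\begin{align}\label{eq:sep}
|\widetilde F_1(y)-\widetilde F_2(y)|\ge2e^{-T}\qquad\text{for }y\in\set Y\text{ and distinct }F_1,F_2\in\set K.
\end{align}

\emph{Step 3: the numbers $\omega$.} This step follows the idea of inhomogeneous transference \cite{BV}. Fix $\omega$. A non-constant $F\in\set K$ has a nonzero partial derivative, whose supremum on $C_0$ is at least $e^{-B}$ in absolute value, by regularity. Markov's inequality for derivatives on segments of length $r$ gives $\sup_{C_0}|F-\omega|\ge re^{-B}/(2n^2)$. Since $\log\frac1r=o(B)$, we get $\sup_{C_0}|\widetilde F-\omega|\ge e^{-2B}\ge e^{-T}$.

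For each such $F$, take the maximal dyadic subcubes $C$ of $C_0$ with $\sup_C|\widetilde F-\omega|<e^{-T}$, and keep those that meet $\set Y$. They are proper subcubes. They are pairwise disjoint, even for different $F$. Otherwise one would contain another, and a point of $\set Y$ in the smaller cube would contradict \eqref{eq:sep}.

Put $T'=n^{d+1-\sigma/2}$. Every $y\in\set Y$ with $|\widetilde F(y)-\omega|\le e^{-T-T'}$ lies in one of the cubes kept for $F$. By \eqref{eq:remez} on the parent cube, such points fill at most a fraction $4d\,2^de^{-T'/D}$ of that cube. By disjointness, the same bound holds for the fraction of $C_0$ filled by these points over all $F$. Since $T'/D\ge\frac12n^{d+\sigma/2}$, the union over the at most $e^{An}$ numbers $\omega$ has relative volume $O(n^{-A-2})$.

Sum over the sets $\set K$ and the regular cubes. Outside a set of volume $O(n^{-2})$, every point $y$ of a regular cube satisfies $|F(y)-\omega|\ge\frac12e^{-T-T'}$ for all the admissible $\set K$, $F$ and $\omega$, by \eqref{eq:taylor}. Finally, $T+T'=\log|\set K|+O(n^{d+1-\sigma/2})$. The Borel--Cantelli lemma proves the theorem with $\theta=\sigma/3$.
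\end{proof}

\section{Applications of Theorem~\ref{thm:main}}\label{sec:app}

\subsection{The Smallest Distance from Equiprobable}

For $P=U_M$, the minimum in \eqref{eq:Psi} is attained at $j=M$. This gives the following result.

\begin{corollary}\label{cor:uniform}
For almost every $Q$, and every sequence $M_n\ge2$ with $\frac1n\log M_n\to R<H_\infty(Q)$,
\begin{align}\label{eq:uniform}
\lim_{n\to\infty}\frac1{n^{d+1}}\log\frac1{\varepsilon_n(U_{M_n})}=m^k\int_{\set V}[H(V)-R]^+\,\mathrm dV.
\end{align}
\end{corollary}

Thus the transition probabilities determine the range of rates, but not the exponent within that range.

\begin{example}
For a memoryless source, $\set V$ is the simplex, of volume $1/(m-1)!$, and the mean entropy on it is $\frac12+\dots+\frac1m$. Hence, for almost every $Q$ and every fixed $M\ge2$,
\begin{align}
\varepsilon_n(U_M)=\exp\Bigl(-\frac{\frac12+\dots+\frac1m+o(1)}{(m-1)!}\;n^m\Bigr).
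\end{align}
The best bit obtained from $n$ tosses of almost any coin has bias $e^{-(1/2+o(1))n^2}$.
\end{example}

\begin{example}
For a binary first-order source, $d=2$ and $\set V$ has volume $\frac14$. The mean entropies on $\set V$ of a pair of symbols and of a single symbol are $\frac56+\frac13\log2$ and $\frac56-\frac13\log2$. So $E(0)=\frac13\log2$, and the best bit has bias $2^{-(1/3+o(1))n^3}$ for almost every such source.
\end{example}

\begin{remark}
The threshold $H_\infty(Q)$ in Corollary~\ref{cor:uniform} cannot be raised. If $R>H_\infty(Q)$, the most likely string alone forces $\varepsilon_n(U_{M_n})\ge e^{-nH_\infty(Q)-o(n)}$.
\end{remark}

\begin{remark}
The exceptional set of sources is not empty. If the transition probabilities are fractions with common denominator $b$, and $M$ is coprime to $b$, then every bin misses $1/M$ by at least $1/(Mb^n)$. Hence $\varepsilon_n(U_M)\ge b^{-n}$; compare \cite{NR}.
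\end{remark}

\subsection{The Balance Coefficient}

Let $\beta_n$ be the balance coefficient of $Y^n$. Ordentlich and Weinberger \cite{OW} show that the largest $\varphi_n$ such that $D(P'\|P_{Y^n})\ge\varphi_n|P'-P_{Y^n}|^2$ for all $P'$ is
\begin{align}
\varphi_n=\frac1{4(2\beta_n-1)}\log\frac{\beta_n}{1-\beta_n}.
\end{align}
As $\beta_n\to\frac12$, this equals $\frac12+(\frac23+o(1))(\beta_n-\frac12)^2$. Theorem~\ref{thm:main} with $P=U_2$ therefore measures the gain over Pinsker's constant. For almost every $Q$,
\begin{align}
\beta_n-\tfrac12&=\exp\bigl(-E(0)\,n^{d+1}+O(n^{d+1-\kappa})\bigr),\label{eq:beta}\\
\varphi_n-\tfrac12&=\exp\bigl(-2E(0)\,n^{d+1}+O(n^{d+1-\kappa})\bigr).
\end{align}

\begin{remark}
Fix $\delta\in(0,\frac12)$, and list in increasing order the distinct probabilities of events in $\set A^n$ that lie in $[\delta,1-\delta]$. For almost every $Q$, \emph{every} gap between consecutive values has the size given on the right side of \eqref{eq:beta}. The lower bound is Lemma~\ref{lem:small}(ii) for $\set K_n(1,1)$. The upper bound is Theorem~\ref{thm:main}(a) for the binary target defined by the midpoint of the gap.
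\end{remark}

\subsection{Simulation of a Memoryless Source}

\begin{corollary}
Fix $r>0$ and a strictly positive distribution $P$ on a finite set with two or more points. For almost every $Q$ with $H_\infty(Q)>r\log\frac1{P_{\min}}$,
\begin{align}\label{eq:sim}
\lim_{n\to\infty}\frac1{n^{d+1}}\log\frac1{\varepsilon_n(P^{\otimes\lfloor rn\rfloor})}
=\min_{P'}E\bigl(rH(P'),\ rH(P')+rD(P'\|P)\bigr),
\end{align}
where $P'$ ranges over the distributions on the same set and $H(P')$ is the Shannon entropy.
\end{corollary}

\begin{proof}
We evaluate \eqref{eq:Psi}, using the monotonicity and continuity of $E$. Given a type $P'$ of target strings, let $j$ be the last position of such a string in the ordering. Then $\log j\ge nrH(P')-O(\log n)$, which bounds the limit from above by the right side of \eqref{eq:sim}. Conversely, among the $j$ lightest target strings, some type occurs at least $j/n^{O(1)}$ times, and its strings are no heavier than the $j$th. This gives the opposite bound.
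\end{proof}

\section{Extension of Theorem~\ref{thm:main} to R\'enyi Divergences}\label{sec:renyi}

For $\alpha\in(0,1)\cup(1,\infty)$, let
\begin{align}
D_\alpha(P'\|P)=\frac1{\alpha-1}\log\sum_jP'(j)^\alpha P(j)^{1-\alpha},
\end{align}
and define $D_1=D$ and $D_\infty$ by taking limits. Reverse Pinsker inequalities lose a factor $1/P_{\min}$, which matters for ordinary error exponents. On the scale $n^{d+1}$ this loss is negligible, so they give exact results.

\begin{theorem}\label{thm:renyi}
Under the assumptions of Theorem~\ref{thm:main}(b), for each fixed $\alpha\in(0,\infty]$,
\begin{align}
-\log\min_fD_\alpha\bigl(P_{f(Y^n)}\|P\bigr)=
\begin{cases}
2\Psi_n(P)+O(n^{d+1-\kappa}),&0<\alpha<\infty,\\
\Psi_n(P)+O(n^{d+1-\kappa}),&\alpha=\infty.
\end{cases}
\end{align}
\end{theorem}

\begin{proof}
Let $P'=P_{f(Y^n)}$ and $\varepsilon=|P'-P|$. Gilardoni's inequality \cite{Gilardoni} and monotonicity in $\alpha$ give $D_\alpha(P'\|P)\ge\frac12\min\{\alpha,1\}\,\varepsilon^2$. Also $D_\infty(P'\|P)\ge\log(1+\varepsilon/2)$. These bounds hold for every $f$.

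Now let $f$ attain \eqref{eq:eps}. Since $\Psi_n(P)\ge E(R_0)\,n^{d+1}$, we have $\varepsilon<P_{\min}$ for large $n$. By \cite[Theorem~3 and Remark~4]{SV},
\begin{align}
D_\alpha(P'\|P)\le\log\Bigl(1+\frac{\varepsilon^2}{2P_{\min}}\Bigr)\quad(\alpha\le2),\qquad
D_\infty(P'\|P)\le\log\Bigl(1+\frac{\varepsilon}{2P_{\min}}\Bigr).
\end{align}
For $2<\alpha<\infty$, use $(1+z)^\alpha\le1+\alpha z+O(z^2)$ for $|z|\le1$, with $z=P'(j)/P(j)-1$. This gives $D_\alpha(P'\|P)=O(\varepsilon^2/P_{\min})$. The result follows from Theorem~\ref{thm:main} and $\log\frac1{P_{\min}}=O(n)$.
\end{proof}

\begin{remark}
Take $\alpha=1$ in the setting of Corollary~\ref{cor:uniform}. The largest entropy of an $M_n$-valued function of $Y^n$ is then
\begin{align}
\log M_n-\exp\bigl(-(2E(R)+o(1))\,n^{d+1}\bigr).
\end{align}
\end{remark}

\section{Summary}

For almost every finite-alphabet Markov source with $d$ free transition probabilities, the optimal error of fixed-length random number generation below the min-entropy rate decays on the scale $n^{d+1}$, with the exponent \eqref{eq:uniform}. The exponent doubles for the relative entropy and for all R\'enyi divergences of finite positive order. Formula \eqref{eq:Psi} gives the exponent for general targets that are fixed independently of the source and satisfy $P_{\min}\ge e^{-nR_0}$ with $R_0<H_\infty(Q)$.

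The converse and the construction both follow from Theorem~\ref{thm:poly}, a sharp form of the Mahler--Sprind\v zuk theorem in any number of variables, for degree $n$ and height $e^{O(n)}$. The argument is measure-theoretic, so it does not exhibit a particular source with this behavior. It also does not give an efficient algorithm for finding the optimal function.

\end{document}
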